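# The Minimum Diagonal Product Estimator in Phase I under Arbitrary Correlation and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum diagonal product (MDP) estimator is the starting point of robust Phase I charts for high-dimensional processes. It fits a diagonal covariance matrix to correlated data, so it is not clear what it estimates. In this paper, we answer this question for normal in-control data with any correlation matrix $\rho$ and any dimension $p$. The population problem has a unique solution. The relative bias of the $j$th variance has exact order $(\rho^2)_{jj}/\sqrt{{\rm tr}(\rho^2)}$, and in general no scalar factor removes it. With $m$ observations, every output of the concentration algorithm is root-$m$ consistent for this solution, on average over the variables and uniformly in $p$ and $\rho$. The algorithm selects the right observations when $m\gg p/\sqrt{{\rm tr}(\rho^2)}$, and it essentially returns its starting subset when $m\ll p/\sqrt{{\rm tr}(\rho^2)}$. The exact MDP estimator selects the right observations in every dimension.

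## 1 Introduction

A control chart is only as reliable as the parameters estimated for it in Phase I. When the reference sample may contain outliers, a standard tool is the minimum covariance determinant (MCD) estimator, computed by the concentration steps of Rousseeuw and Van Driessen (1999). The MCD is undefined once the dimension reaches the size of the retained subset. Ro et al. (2015) therefore replaced the determinant by the product of the variances, and showed that the resulting MDP estimator has a high breakdown point. Ebadi et al. (2021) built a Phase I chart on it, with a Cornish–Fisher limit and a finite sample correction. Related estimators were proposed by Boudt et al. (2020), Li and Jin (2022) and Li et al. (2024).

The target of the MCD is well understood in fixed dimension. Butler et al. (1993) proved uniqueness and consistency at unimodal elliptical laws, and Cator and Lopuhaä (2012) gave a general limit theory. A scalar factor makes the MCD consistent at the normal model (Croux and Haesbroeck 1999). Lopuhaä et al. (2023) proved uniqueness for S-functionals with a correctly specified covariance structure. These uniqueness results rely on the true scatter matrix belonging to the fitted family. For the MDP, this fails as soon as two variables are correlated.

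Ebadi et al. (2021) take consistency of the MDP up to a scalar from the MCD theory. Their assumptions include $\lambda_{\max}(\rho)=o(\sqrt p)$ (Assumption 2) and $p=O(m^{1/\zeta})$ with $\zeta>1/2$ (Assumption 3), while both of their examples are strongly correlated. We know of no earlier uniqueness or consistency theorem for the MDP under correlation. In this paper, we identify its target without either assumption, and we determine what each assumption is needed for.

Our main tool is a convexity inequality for trimmed Gaussian quadratic forms. It is related to the (B)-theorem of Cordero-Erausquin et al. (2004), from whom we borrow the use of logarithmic coordinates. Herscovici et al. (2023) derived uniqueness of an extremal position of a convex body from the equality cases of that theorem, and Putterman (2026) sharpened their stability estimates. Palombi and Toti (2013) and Mukerjee and Ong (2015) studied variance inequalities for a normal vector truncated to a ball. Convexity along matrix geodesics is familiar for M-estimators of scatter (Wiesel 2012). Here we need strong convexity of a trimmed criterion, with a constant free of the dimension and the covariance matrix.

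Section 2 describes the target and its bias. Section 3 evaluates the estimator and its algorithm in samples. Section 4 relates the results to two published examples, and Section 5 concludes.

## 2 The Target of the Method

In this section, we recall the estimator, solve its population version, and examine the consistency factor.

### 2.1 Estimator and concentration algorithm

The method is equivariant under shifts and rescalings of the variables. We therefore take $X,X_1,\dots,X_m$ to be independent $N_p(0,\rho)$ vectors, where the correlation matrix $\rho$ may be singular. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Put

$$\tau=\sqrt{{\rm tr}(\rho^2)},\qquad \pi_j=(\rho^2)_{jj}=\sum_l\rho_{jl}^2 .$$

Then $\sum_j\pi_j=\tau^2$, $\sqrt p\le\tau\le p$, and $\|\rho\circ\rho\|\le\max_j\pi_j\le\|\rho\|\le\tau$.

Let $h$ be the subset size and $q=h/m$. We assume only that $q\in[q_0,1-q_0]$ for a fixed $q_0>0$. **The positive constants $c,C$ depend only on $q_0$. All $O_p$ statements refer to $m\to\infty$ and are uniform in $p$, $\rho$ and $q$.**

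For a subset $H\subset\{1,\dots,m\}$ of size $h$, let ${\rm E}_H$ denote averaging over $H$. Let $\eta(H)=(a(H),v(H))$ collect the means and variances, with divisor $h$. The MDP subset $\widehat H$ minimizes

$$F(H)=\sum_{j=1}^p\log v_j(H).$$

For $\eta=(a,s)\in\mathbb R^p\times(0,\infty)^p$, the modified Mahalanobis distance is $M^2(x;\eta)=\sum_j(x_j-a_j)^2/s_j$. Ro et al. (2015) search for $\widehat H$ by running the following iteration from several starts.

**Algorithm 1: Concentration steps**

*Step 1.* Choose a subset $H_0$ of size $h$.

*Step 2.* Let $H_{n+1}$ index the $h$ smallest values of $M^2(X_i;\eta(H_n))$.

*Step 3.* Repeat Step 2 until the subset does not change.

We call $H$ *stable* if it indexes the $h$ smallest values of $M^2(X_i;\eta(H))$. Every output of the algorithm is stable, and so is $\widehat H$.

In the population, a subset is replaced by a *trimming*, which is a function $w:\mathbb R^p\to[0,1]$ with ${\rm E}\,w(X)=q$. Put ${\rm E}_wf={\rm E}[w(X)f(X)]/q$, and define $\eta(w)$ and $F(w)$ as before. Let

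$$L_\eta(x)=M^2(x;\eta)+\sum_j(\log s_j-1),$$

$$K(\eta,\eta')=\sum_j\Big\{\frac{(a_j-a_j')^2}{s_j'}+\frac{s_j}{s_j'}-1-\log\frac{s_j}{s_j'}\Big\}\ge0 .$$

Direct calculation gives

$${\rm E}_wL_\eta=F(w)+K(\eta(w),\eta),\qquad {\rm E}_HL_\eta=F(H)+K(\eta(H),\eta).\tag{1}$$

For a continuous random variable $Q$, let $T(Q)$ be its mean below its $q$-quantile. This is the smallest mean attainable by retaining probability $q$, and

$$T(Q)=\max_t\{t-q^{-1}{\rm E}(t-Q)_+\}.\tag{2}$$

Put $\Psi(\eta)=T(L_\eta(X))=\min_w{\rm E}_wL_\eta$. Up to null sets, the minimum is attained only by $w_\eta=1\{L_\eta\le t_\eta\}$, where $t_\eta$ is the $q$-quantile of $L_\eta(X)$. The population concentration step is $\eta\mapsto\eta^+=\eta(w_\eta)$.

### 2.2 Uniqueness

As a minimum over trimmings, $\Psi$ has no evident convexity. The next lemma supplies what we need.

**Lemma 1.** *Let $Y\sim N_p(0,A)$ with $A\ne0$.*

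*(i) For every symmetric matrix $B$, the function $r\mapsto T(Y'e^{rB}Y)-c\,{\rm tr}(Ae^{rB})$ is convex.*

*(ii) For every $a\in\mathbb R^p$, the function $r\mapsto T(|Y-ra|^2)-c\,r^2|a|^2$ is nondecreasing on $[0,\infty)$.*

**Theorem 1.** *For every $\rho$, the criterion $F$ has an almost surely unique minimizing trimming $w^*$. Its parameter has the form $\eta^*=\eta(w^*)=(0,d)$, and $w^*=w_{\eta^*}$. For all $\eta$,*

$$c\,K(\eta^*,\eta)\le\Psi(\eta)-\Psi(\eta^*)\le K(\eta^*,\eta).\tag{3}$$

*From any $\eta_0$, the iterates $\eta_{n+1}=\eta_n^+$ satisfy $|\eta_n-\eta^*|_\infty\le Ce^{-cn}$ for $n\ge1$. In particular, $\eta^*$ is the only fixed point.*

Both results are proved in Appendix A. In the original units, the raw MDP targets the true means and the values $d_j\sigma_{jj}$, where $\sigma_{jj}$ is the $j$th in-control variance.

Symmetry, unimodality and independence are not enough for uniqueness. Take $q=1/2$ and two independent variables with law $0.6N(0,\delta^2)+0.4N(0,1)$. Trimming on the first variable gives a variance product $O(\delta^2)$. A unique minimizer would be symmetric in the two variables, so both of its variances would be $O(\delta)$. This is impossible as $\delta\to0$, because the largest atom of the limiting law has mass $0.36<q$.

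### 2.3 Consistency correction

Let $\kappa_k=q^{-1}\Pr(\chi^2_{k+2}\le\chi^2_{k,q})$, where $\chi^2_{k,q}$ is the $q$-quantile of $\chi^2_k$. The MCD consistency factor is $1/\kappa_p$.

**Theorem 2.** *The vector $d$ has the following properties.*

*(i) For every $j$, we have $\kappa_1\le d_j<1$ and*

$$c\,\frac{\pi_j}{\tau}\le1-d_j\le C\,\frac{\pi_j}{\tau}.$$

*(ii) We have $\prod_jd_j\le\kappa_p^p$, with equality if and only if $\rho=I$.*

*(iii) The supremum of $\max_jd_j/\min_jd_j$ over all $p$ and $\rho$ is $1/\kappa_1$.*

*(iv) If every power of $\rho$ has constant diagonal, then $d_1=\dots=d_p$ for all $q$. Otherwise, this happens for at most finitely many $q\in[q_0,1-q_0]$.*

The proof is in Appendix A. The ratio $\pi_j/\tau$ also arises in the large-$p$ approximation of Ro et al. (2015) for their reweighting step, with known parameters and weak correlation. Part (i) concerns the MDP solution itself and holds for every $p$ and $\rho$.

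By (ii), the MCD factor is correct only for independent variables. By (iii), when $q=1/2$ the factors needed by two variables can differ by a ratio approaching $1/\kappa_1\approx7.01$. The condition in (iv) is the matrix form of walk-regularity (Godsil and McKay 1980). For $p\ge3$, it fails in the scenario $\rho_{jl}=0.5^{|j-l|}$ of Ebadi et al. (2021), since $\pi_1<\pi_2$.

## 3 Performance evaluation

In this section, we evaluate the sample procedure by two criteria. The first is the error in estimating $\eta^*$. The second is the fraction of observations on which a subset disagrees with the oracle subset

$$H^*=\{i:w^*(X_i)=1\}.$$

The three theorems below are proved in Appendix B. The first covers every output of the algorithm.

**Theorem 3.** *With the maxima taken over all stable subsets,*

$$\max_H\frac{|\eta(H)-\eta^*|^2}{p}=O_p\Big(\frac1m\Big),\qquad \max_H\frac{|H\triangle H^*|}{m}=O_p\Big(\sqrt{\frac{p}{m\tau}}\Big).$$

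Thus the start is asymptotically irrelevant when $m\gg p/\tau$. This condition is sharp for every correlation structure.

**Theorem 4.** *If $p/(m\tau)\to\infty$, then Algorithm 1 satisfies*

$$\max_{H_0}\ \frac1m\sum_{n\ge0}|H_{n+1}\triangle H_n|=O_p\Big(\frac{m\tau}{p}\Big)=o_p(1).$$

In this regime, a start chosen independently of the data leads to disagreement with $H^*$ on a fraction $2q(1-q)+o_p(1)$ of the sample, as a random guess would. Each retained observation pulls the fit toward itself strongly enough to remain retained. Silva-Sánchez and Lederman (2025) observed a similar mechanism in Lloyd's algorithm.

When ${\rm tr}(\rho^2)$ is of order $p$, the transition occurs at $p\asymp m^2$. The exponent $1/2$ in Assumption 3 is therefore the exact boundary for the algorithm. The estimator itself has no such boundary.

**Theorem 5.** *With no restriction on $p$ or $\rho$,*

$$|\widehat H\triangle H^*|/m=O_p(m^{-1/4}).$$

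*If $\log p\le m$, then also*

$$|\eta(\widehat H)-\eta^*|_\infty=O_p\big(m^{-1/4}\log m+\sqrt{(\log p)/m}\big).$$

**Corollary 1.** *Let $m,p\to\infty$ with $\log p=o(m)$. Let $b=b(h,m,p)$ be any factor for which $\max_j|b\,v_j(\widehat H)-1|\to0$ in probability when $\rho=I$. The same convergence holds along a sequence of correlation matrices if and only if $\max_j\pi_j/\tau\to0$.*

**Proof.** By Theorem 5, the convergence is equivalent to $\max_j|b\,d_j-1|\to0$. Theorem 2(i) at $\rho=I$ forces $b\to1$. A second use of Theorem 2(i) gives the claim. ∎

Since $\pi_j/\tau\le\|\rho\|/\sqrt p$, Corollary 1 establishes the consistency that Ebadi et al. (2021) use under their Assumptions 2 and 3. It also gives the exact condition that can replace Assumption 2.

## 4 Real data applications

This section places the two examples of Ebadi et al. (2021) on the scales found above, using their reported estimates of ${\rm tr}(\rho^2)$. The average of the bias indices $\pi_j/\tau$ is $\tau/p$.

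| Data | $p$ | ${\rm tr}(\rho^2)$ | $p/\tau$ | $\tau/p$ | $\tau/p$ if $\rho=I$ |
|---|---|---|---|---|---|
| Vertical density profiles | 314 | 61,612 | 1.3 | 0.79 | 0.06 |
| Breast cancer | 30 | 177.6 | 2.3 | 0.44 | 0.18 |

The sample sizes, 24 and over 560, are well above $p/\tau$, while the bias indices are not small. This suggests that the consistency factor is a greater concern than the starting subset in both examples. The comparison is only indicative, since our constants are not evaluated and the data are not exactly normal.

## 5 Conclusion

At every normal law, the MDP estimator has a unique target and selects the corresponding observations, however large the dimension. The quantity $\max_j\pi_j/\tau$ decides whether the usual correction recovers the in-control variances. The quantity $p/(m\tau)$ decides whether concentration steps forget their start.

Our results concern the raw estimator under in-control normal data. They do not cover reweighting or contamination, and we do not claim that the exponent $1/4$ in Theorem 5 is optimal. These questions, and corrections that vary across variables, are left for future work.

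## Appendix A

In this appendix, we prove the population results. We begin with a density bound.

**Lemma 2.** *Let $Q=|Y-a|^2$, where $Y\sim N(0,A)$ and $A\neq0$, and let $\sigma^2={\rm Var}(Q)$. If $\delta\le\Pr(Q\le t)\le1-\delta$, then the density of $Q$ at $t$ lies between $c_\delta/\sigma$ and $C_\delta/\sigma$.*

**Proof.** Let $P$ be the distribution function of $Q$. Gaussian measures are log-concave, so $\log P(r^2)$ is concave and nondecreasing in $r\geq 0$. Hence $\log P$ is concave. The inequality of Carbery and Wright (2001) for quadratic polynomials gives $\Pr(|Q-t|\le x\sigma)\le C\sqrt x$, so $P(t-c_\delta\sigma)\ge\delta/2$. Chebyshev's inequality gives $P(t+C_\delta\sigma)\ge1-\delta/2$. Now compare $(\log P)'(t)$ with the slopes of the two chords. ∎

In particular, at the $q$-quantile $t$ and for all $x>0$,

$$c\min(x,1)\le|\Pr(Q\le t\pm x\sigma)-q|\le Cx.\tag{4}$$

When $a=0$, write $A=\sum_i\lambda_ie_ie_i'$ with $\lambda_i>0$, so that $Q=\sum_i\lambda_ig_i^2$ with independent standard normal $g_i$. Let $f$ be the density of $Q$. Let $P_i,f_i$ be the distribution function and density after adding an independent $\lambda_i\chi_2^2$ to $Q$. For $l\ne i$, let $P_{il},f_{il}$ be those after adding a further $\lambda_l\chi_2^2$.

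Weighting a $\chi_1^2$ density by its argument gives a $\chi_3^2$ density, and $\chi^2_2$ is exponential. Therefore

$$\begin{aligned}P_i(t)&={\rm E}[g_i^2;Q\le t],&\qquad P-P_i&=2\lambda_if_i,\\ P_{il}(t)&={\rm E}[g_i^2g_l^2;Q\le t],& P_i-P_{il}&=2\lambda_lf_{il}.\end{aligned}\tag{5}$$

The integral of $g_i^2$ or $g_i^2g_l^2$ over any event of probability $q$ is at least $c$. At the $q$-quantile, (5) and Lemma 2 thus give

$$P_i(t),\,P_{il}(t)\in[c,q],\qquad f(t)\asymp f_i(t)\asymp\{{\rm tr}(A^2)\}^{-1/2}.\tag{6}$$

**Proof of Lemma 1.** (i) Since $T$ is continuous in $L^1$, we may assume that $A$ is positive definite. All functions below are then smooth. Replacing $Y$ by $e^{rB/2}Y$, it suffices to bound the second derivative of $\theta(r)=qT(Y'e^{rB}Y)$ at $r=0$.

Work in the eigenbasis of $A$, and let $t$ be the $q$-quantile of $Q=|Y|^2$. Put $\mu_i={\rm E}[Y_i^2;Q\le t]$, which is of order $\lambda_i$ by (6). Choose $b$ so that $u_i=B_{ii}-b$ satisfies $\sum_iu_i\mu_i=0$, and put $U=\sum_iu_iY_i^2$. By (2),

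$$\theta(r)\ge qte^{br}-{\rm E}(te^{br}-Y'e^{rB}Y)_+,$$

with equality at $r=0$. Consequently,

$$\theta''(0)\ge{\rm E}[Y'B^2Y;Q\le t]-f(t)\,{\rm E}[\{Y'(B-bI)Y\}^2\mid Q=t].$$

Mixed terms vanish by sign symmetry. For $i\neq l$, (5) gives $2f(t){\rm E}[Y_i^2Y_l^2\mid Q=t]=\mu_i-\lambda_iP_{il}(t)$. Hence

$$\theta''(0)\ge\sum_{i\ne l}B_{il}^2\lambda_iP_{il}(t)+\sum_iB_{ii}^2\mu_i-f(t){\rm E}[U^2\mid Q=t].\tag{7}$$

To bound the last term, let $\Gamma(r)={\rm E}(t-\sum_ie^{ru_i}Y_i^2)_+$. Then

$$\Gamma'(0)=0,\qquad \Gamma''(0)=f(t){\rm E}[U^2\mid Q=t]-\sum_iu_i^2\mu_i .$$

Let $\nu$ be the law of $g$ reweighted in proportion to $(t-Q)_+$. Rescaling $g_i$ by $e^{ru_i/2}$ before differentiating gives a second expression,

$$\frac{\Gamma''(0)}{\Gamma(0)}={\rm Var}_\nu\Big(\frac12\sum_iu_ig_i^2\Big)-\frac12\sum_iu_i^2\,{\rm E}_\nu g_i^2 .$$

In the variables $z_i=\log g_i^2$, the law $\nu$ has density proportional to $e^{-V}$ on the convex set $\{\sum_i\lambda_ie^{z_i}<t\}$, where

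$$V=\frac12\sum_i(e^{z_i}-z_i)-\log\Big(t-\sum_i\lambda_ie^{z_i}\Big),\qquad \nabla^2V\succeq{\rm diag}\Big(g_i^2\,\frac{t-Q+2\lambda_i}{2(t-Q)}\Big).$$

The inequality of Brascamp and Lieb (1976) states that ${\rm Var}_\nu\phi\le{\rm E}_\nu[(\nabla\phi)'(\nabla^2V)^{-1}\nabla\phi]$. It yields

$$\Gamma''(0)\le-\sum_iu_i^2\lambda_i\,{\rm E}\Big[g_i^2\,\frac{t-Q}{t-Q+2\lambda_i};\,Q\le t\Big].$$

By (4), the event $\{t-Q\ge c\lambda_i\}$ has probability at least $q/2$. Each expectation is therefore at least $c$, and $\Gamma''(0)\le-c\sum_iu_i^2\mu_i$.

Since $\sum_iB_{ii}^2\mu_i=\sum_iu_i^2\mu_i+b^2\sum_i\mu_i$, the last two terms of (7) together are at least $c\sum_iB_{ii}^2\mu_i$. With (6), we obtain $\theta''(0)\ge c\,{\rm tr}(AB^2)$, as required.

(ii) Let $w$ be the optimal trimming for $|Y-b|^2$, where now $b\in\mathbb R^p$. We claim that

$$b'\,{\rm E}_w(b-Y)\ge c|b|^2.\tag{8}$$

Work again in the eigenbasis. A coordinate with zero variance contributes exactly $b_i^2$. Otherwise, put $\alpha=b_i/\sqrt{\lambda_i}$ and $y=(b_i-Y_i)/\sqrt{\lambda_i}\sim N(\alpha,1)$. The trimming depends on $y$ only through $|y|$, so the contribution is

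$$\lambda_i{\rm E}_w(\alpha y)=\lambda_i{\rm E}_w(|\alpha y|\tanh|\alpha y|).$$

There is $c_0\in(0,1)$ with $\Pr\{|y|\le c_0(1+|\alpha|)\}\le q/2$ for all $\alpha$. Outside this event, the bound $\tanh x\ge x/(1+x)$ gives $|\alpha y|\tanh|\alpha y|\ge c_0^2\alpha^2$. The contribution is thus at least $c_0^2b_i^2/2$, which proves (8).

The function $r\mapsto T(|Y-ra|^2)$ is locally Lipschitz. At each $r$, it is touched from above by the function obtained by holding the optimal $w$ fixed. By (8), its derivative is therefore almost everywhere $2a'{\rm E}_w(ra-Y)\ge2cr|a|^2$. ∎

By Lemma 1(ii) in dimension one, every trimming has $v_j(w)\ge\kappa_1$. Also $a_j(w)^2+v_j(w)\le1/q$. Hence $\eta(w)$ belongs to the box

$$\mathcal B=\{\eta:\ |a_j|\le R,\ R^{-1}\le s_j\le R\text{ for all }j\}$$

for any sufficiently large $R=R(q_0)$. Let $\mathcal B'$ be the box with $R^3$ in place of $R$. Whenever all scales lie in $[R^{-3},R^3]$, we have $K(\eta,\eta')\asymp|\eta-\eta'|^2$.

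**Proof of Theorem 1.** *Existence and uniqueness.* Lemma 1(ii) gives

$$\Psi(0,s)+c\sum_ja_j^2/s_j\le\Psi(a,s)\le\Psi(0,s)+\sum_ja_j^2/s_j,\tag{9}$$

where the upper bound uses the symmetric trimming $w_{(0,s)}$. Moreover, $\Psi(0,s)\ge\sum_j(\kappa_1/s_j+\log s_j-1)$. So $\Psi$ has a global minimizer $\eta^*=(0,d)$. By (1),

$$\Psi(\eta^+)\le F(w_\eta)=\Psi(\eta)-K(\eta^+,\eta).\tag{10}$$

Thus $\eta^*$ is a fixed point, and $w^*=w_{\eta^*}$ has $F(w^*)=\Psi(\eta^*)$. The upper bound in (3) follows from (1).

By Lemma 1(i), $z\mapsto\Psi(0,e^{-z})-c\sum_je^{z_j}$ is convex. As $d$ is a minimizer,

$$\Psi(0,s)-\Psi(0,d)\ge c\sum_j\frac1{d_j}\Big(\frac{d_j}{s_j}-1-\log\frac{d_j}{s_j}\Big).$$

With (9), this proves (3). Every trimming satisfies $F(w)\ge\Psi(\eta(w))\ge\Psi(\eta^*)$. Equality forces first $\eta(w)=\eta^*$ and then $w=w^*$.

*Absence of nearly stationary points.* We claim that for every $C_1$ there is $c_1>0$ with the following property. For each $\eta\in\mathcal B$, some $\eta'\in\mathcal B'$ satisfies $|\eta'-\eta|\le C|\eta-\eta^*|$ and

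$$\Psi(\eta')-\Psi(\eta)-C_1|\eta'-\eta|^2\ge c_1|\eta-\eta^*|^2.\tag{11}$$

Let $0<x\le1$. For $\eta'=((1+x)a,s)$, Lemma 1(ii) bounds the left side below by $(cx-C_1x^2)|a|^2$.

For $\eta'=(a,s')$ with $s_j'=s_j(s_j/d_j)^x$, convexity gives $\Psi(0,s')-\Psi(0,s)\ge x\{\Psi(0,s)-\Psi(0,d)\}$. By (3) and (9), the left side of (11) is then at least

$$(cx-CC_1x^2)|s-d|^2-C|a|^2 .$$

Fix $x$ so that both brackets exceed $cx/2$. Use the second choice if $C|a|^2\le cx|s-d|^2/4$, and the first otherwise. This proves (11).

*Convergence.* For $\eta\in\mathcal B$ and $\eta'\in\mathcal B'$, (1) gives

$$\Psi(\eta')\le\Psi(\eta)+K(\eta^+,\eta')\le\Psi(\eta)+C|\eta'-\eta|^2+C|\eta^+-\eta|^2 .$$

So (11) implies $|\eta-\eta^*|\le C|\eta^+-\eta|$. By (3) and (10), each step after the first multiplies $\Psi(\eta_n)-\Psi(\eta^*)$ by at most $1-c$.

The vectors $X$ and $X\circ X$ have covariance matrices $\rho$ and $2\rho\circ\rho$, both of norm at most $2\tau$. The Cauchy–Schwarz inequality therefore gives $|\eta(w)-(0,\mathbf 1)|^2\le C\tau$ for every trimming. Hence $\Psi(\eta_n)-\Psi(\eta^*)\le C\tau e^{-cn}$ for $n\ge1$. Writing $w_n=w_{\eta_n}$ and using (1), (3) and (10),

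$$q^{-1}{\rm E}\big[|w_n-w^*|\,|L_{\eta^*}-t_{\eta^*}|\big]={\rm E}_{w_n}L_{\eta^*}-\Psi(\eta^*)\le C\tau e^{-cn}.$$

The standard deviation of $L_{\eta^*}$ is of order $\tau$. Thus (4) gives ${\rm E}|w_n-w^*|\le Cx+Ce^{-cn}/x$ for every $x>0$. Take $x=e^{-cn/2}$ and apply the Cauchy–Schwarz inequality to the first two moments of each coordinate. ∎

**Proof of Theorem 2.** (i) Let $Y={\rm diag}(d)^{-1/2}X$, with covariance matrix $A$. The fixed point equation is ${\rm E}_{w^*}Y_j^2=1$. By (5) and (6),

$$\frac1{d_j}-1=\sum_ie_{ij}^2\lambda_i\Big(1-\frac{P_i(t)}q\Big)=\frac2q\sum_ie_{ij}^2\lambda_i^2f_i(t)\asymp\frac{(A^2)_{jj}}{\sqrt{{\rm tr}(A^2)}}.$$

Since $A_{jl}^2=\rho_{jl}^2/(d_jd_l)$ and $\kappa_1\le d_j\le1/q$, the last ratio is of order $\pi_j/\tau$.

(ii) Write $X=\rho^{1/2}g$ with $g\sim N_p(0,I)$, and put $\omega=1\{|g|^2\le\chi^2_{p,q}\}$. The trimming ${\rm E}[\omega\mid X]$ has all variances equal to $\kappa_p$, which gives the inequality. Equality forces this trimming to be $w^*$, with $d=\kappa_p\mathbf 1$. Then $\omega=1\{g'\rho g\le t\}$ almost surely for some $t$, so $\rho=I$. Conversely, $(0,\kappa_p\mathbf 1)$ is a fixed point when $\rho=I$.

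(iii) The upper bound follows from (i). For the lower bound, let the first $p-1$ variables be identical and the last be independent of them. Trimming on the first variable shows that $d_1^{p-1}d_p\le\kappa_1^{p-1}$. Hence $d_1\to\kappa_1$ as $p\to\infty$, while $d_p\to1$ by (i).

(iv) The fixed point is unique. So $d$ is constant exactly when the diagonal of ${\rm E}[XX';|X|^2\le t]$ is constant at the $q$-quantile $t$ of $|X|^2$. These diagonal entries are analytic in $t>0$. If they agree for infinitely many $q\in[q_0,1-q_0]$, they agree for all $t$. Their Laplace–Stieltjes transforms are

$$\det(I+2z\rho)^{-1/2}\{\rho(I+2z\rho)^{-1}\}_{jj}.$$

Expanding at $z=0$ shows that these coincide exactly when every power of $\rho$ has constant diagonal. ∎

## Appendix B

In this appendix, we prove the sample results. We first collect four tools. Write $L^*=L_{\eta^*}$ and $t^*=t_{\eta^*}$, and let ${\rm E}_m$ denote averaging over the whole sample. For a function of subsets, ${\rm osc}$ denotes its maximum minus its minimum over all subsets of size $h$.

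**The sample criterion.** Put

$$S_m(\eta,t)=t-q^{-1}{\rm E}_m(t-L_\eta)_+,\qquad S={\rm E}S_m,\qquad Z=S_m-S .$$

For every subset $H$ of size $h$,

$${\rm E}_HL_\eta-S_m(\eta,t)=\frac1h\sum_{i\in H\triangle\{i:\,L_\eta(X_i)\le t\}}|L_\eta(X_i)-t|.\tag{12}$$

Hence $\Psi_m(\eta):=\min_H{\rm E}_HL_\eta=\max_tS_m(\eta,t)$, with the maximum attained at the $h$th order statistic.

By (4), the expected number of indices with $|L^*(X_i)-t^*|\le\xi\tau$ is at most $C\xi m$. Counting the other indices by (12) gives, for deterministic $\xi>0$ and uniformly over any random family of subsets,

$${\rm E}_HL^*-S_m(\eta^*,t^*)=O_p(\xi^2\tau)\quad\Longrightarrow\quad|H\triangle H^*|/m=O_p(\xi).\tag{13}$$

**An empirical process bound.** Let $\psi$ be a vector function with ${\rm E}|\psi(X)|^2\le CN$. For a fixed function $\ell$, put $\phi_u=(\ell+u'\psi)_+-\ell_+$. Then, for each fixed $\delta>0$,

$$\sup_u\{|({\rm E}_m-{\rm E})\phi_u|-\delta|u|^2\}=O_p(N/m).\tag{14}$$

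Indeed, symmetrization and contraction (Ledoux and Talagrand 1991) give ${\rm E}\sup_{|u|\le r}|({\rm E}_m-{\rm E})\phi_u|\le Cr\sqrt{N/m}$. Put $r_k=2^kx\sqrt{N/m}$. The supremum over $|u|\le r_{k+1}$ exceeds $\delta r_k^2$ with probability at most $C/(\delta2^kx)$. Summing over $k\ge0$ proves (14).

**Exceptional variables.** Since $p$ is unrestricted, some variables may have extreme sample moments. Put

$$N_j=1+\max_H\{a_j(H)^2+v_j(H)+1/v_j(H)\},$$

and call $j$ *bad* if $N_j>R$. Chi-square tail bounds and a union bound over at most $2^m$ subsets give $\Pr(N_j>x)\le(C/x)^{cm}$ for $x\geq C$. We can therefore fix $R$ so that, for large $m$,

$${\rm E}[N_j^2;N_j>R]\le e^{-m}.\tag{15}$$

In particular, $W=\sum_{j\text{ bad}}N_j^2$ is $O_p(pe^{-m})$.

Let $\varphi(v)$ be either $\log v$ or $v-1-\log v$. Let $\tilde\varphi$ be smooth, compactly supported and equal to $\varphi$ on $[1/R,R]$. For any fixed set $I$ of variables,

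$${\rm osc}\sum_{j\in I}(\varphi-\tilde\varphi)(v_j(H))=O_p(\tau/\sqrt m).\tag{16}$$

To see this, note that each summand is an even function of the $j$th data column, with second moment at most $Ce^{-m}$ by (15). Its Hermite expansion has no term of degree one. By Mehler's formula, the covariance of summands $j$ and $l$ is at most $C\rho_{jl}^2e^{-m}$. The sum thus has variance at most $C\tau^2e^{-m}$, and its mean does not depend on $H$. Chebyshev's inequality and a union bound give (16).

**Gaussian concentration.** Let $f$ be a smooth function of a standard normal vector, with $\|\nabla^2f\|\le\Lambda$ everywhere. With probability at least $1-e^{-m}$,

$$|f-{\rm E}f|\le C\sqrt m\,\big(|{\rm E}\nabla f|^2+{\rm E}\|\nabla^2f\|_F^2\big)^{1/2}+Cm\Lambda .\tag{17}$$

This follows by applying the Gaussian inequality $\|f-{\rm E}f\|_{L^m}\le C\sqrt m\,\|\nabla f\|_{L^m}$ to $f$ and to $|\nabla f|$, and then the Poincaré inequality to $\nabla f$ (see Adamczak and Wolff 2015).

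We use (17) for $f=\sum_j\tilde\varphi(v_j)$ with $v_j=|G_j+Y_j|^2/h$. Here $G_j\in\mathbb R^{h-1}$ are fixed, and $Y_j$ are the columns of a matrix with independent $N(0,\rho_0)$ rows. Let $b_j$ and $B_j$ be the gradient and Hessian of the $j$th summand in $z_j=G_j+Y_j$. Then

$$B_j=2h^{-1}\tilde\varphi'(v_j)I+4h^{-2}\tilde\varphi''(v_j)z_jz_j',$$

so $\|B_j\|\le C/m$. In standard normal coordinates, $\|\nabla^2f\|_F^2=\sum_{j,l}(\rho_0)_{jl}^2{\rm tr}(B_jB_l)$. Therefore

$$\begin{gathered}\Lambda\le\frac{C\|\rho_0\|}m,\qquad|{\rm E}\nabla f|^2\le\|\rho_0\|\sum_j|{\rm E}b_j|^2,\\ \|\nabla^2f\|_F^2\le C\sum_j(\rho_0^2)_{jj}\Big\{\frac{\tilde\varphi'(v_j)^2}m+\frac1{m^2}\Big\}.\end{gathered}\tag{18}$$

**Proof of Theorem 3.** We first show that

$$|t_\eta-t^*|\le C\sqrt p\,|\eta-\eta^*|\qquad(\eta\in\mathcal B').\tag{19}$$

The term $\sum_j\log s_j$ satisfies this bound. The $q$-quantile of $M^2(X;\eta)$ is at most $Cp$, and by the triangle inequality, moving $a$ to zero changes its square root by at most $C|a|$. At $a=0$, let $A$ be the covariance matrix of ${\rm diag}(s)^{-1/2}X$. The derivative of the quantile in $1/s_j$ is the second moment of the $j$th variable given $M^2=t$. This equals $s_j\sum_ie_{ij}^2\lambda_if_i(t)/f(t)$, which is at most $C$ by (6). This proves (19).

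Take $\psi(x)=(\sqrt p,\,x,\,x\circ x)$, so that ${\rm E}|\psi|^2=5p$. By (19), for $\eta\in\mathcal B'$ we have $(t-L_\eta)-(t^*-L^*)=u'\psi$ with

$$|u|^2\le C|\eta-\eta^*|^2+C(t-t_\eta)^2/p .$$

Put $Z^*=Z(\eta^*,t^*)$. For any fixed $\delta>0$, (14) gives, uniformly in $\eta\in\mathcal B'$ and $t$,

$$|Z(\eta,t)-Z^*|\le\delta|\eta-\eta^*|^2+\delta(t-t_\eta)^2/p+O_p(p/m).$$

With probability tending to one, ${\rm E}_m|X|^2\le2p$. On this event, every $S_m(\eta,\cdot)$ with $\eta\in\mathcal B'$ has a maximizer in $[-Cp,Cp]$. The standard deviation of $L_\eta$ is at most $Cp$, so (4) gives $S(\eta,t)\le\Psi(\eta)-c(t-t_\eta)^2/p$ on that interval. For small $\delta$, it follows that, uniformly on $\mathcal B'$,

$$|\Psi_m(\eta)-\Psi(\eta)-Z^*|\le\delta|\eta-\eta^*|^2+O_p(p/m).\tag{20}$$

Now let $H$ be stable. Form $\bar\eta\in\mathcal B$ from $\eta(H)$ by replacing each bad coordinate pair with $(0,d_j)$. This changes the average of $L$ over any subset of size $h$ by at most $CW$. Hence $F(H)=\Psi_m(\eta(H))\le\Psi_m(\bar\eta)+CW$. By (1), for all $\eta'\in\mathcal B'$,

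$$\Psi_m(\eta')\le{\rm E}_HL_{\eta'}\le\Psi_m(\bar\eta)+C_1|\eta'-\bar\eta|^2+CW.\tag{21}$$

Choose $\eta'$ from (11), applied at $\bar\eta$. Then (20) and (21) give

$$c_1|\bar\eta-\eta^*|^2\le C\delta|\bar\eta-\eta^*|^2+O_p(p/m).$$

Take $\delta$ small. Since $|\eta(H)-\bar\eta|^2\le CW$, the first claim follows.

Next put $\eta'=\eta^*$ in (21). By (20) and (3),

$${\rm E}_HL^*\le\Psi(\eta^*)+Z^*+O_p(p/m)=S_m(\eta^*,t^*)+O_p(p/m).$$

Now (13) gives the second claim. None of the error terms depends on $H$. ∎

**Proof of Theorem 4.** For fixed $H$, an orthogonal transformation of the observations gives $hv_j(H)=|Y_j|^2$, where $Y$ has $h-1$ independent $N(0,\rho)$ rows. Apply (17) and (18) with $G=0$, $\rho_0=\rho$ and $\varphi=\log$. Here ${\rm E}b_j=0$ by symmetry, so the deviation is at most $C\tau$ with probability at least $1-e^{-m}$. A union bound and (16) give

$${\rm osc}\,F=O_p(\tau).$$

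Let $\mathbf X$ be the $m\times p$ data matrix. We have ${\rm E}\|\mathbf X\mathbf X'-pI\|_F^2\le2m^2\tau^2=o(p^2)$. Deleting the bad columns changes $\mathbf X\mathbf X'$ by at most $mW=o_p(p)$ in norm. With probability tending to one, the Gram matrix formed from the remaining columns therefore dominates $pI/2$. On this event, for all $H$ and $H'$,

$$K(\eta(H'),\eta(H))\ge\frac1R\sum_{j\text{ not bad}}\{a_j(H')-a_j(H)\}^2\ge\frac{p\,|H'\triangle H|}{2Rh^2}.$$

By (1), $F(H_n)-F(H_{n+1})\ge K(\eta(H_{n+1}),\eta(H_n))$. Summing over $n$ gives $\sum_n|H_{n+1}\triangle H_n|\le Cm^2p^{-1}{\rm osc}\,F$ for every start. ∎

For Theorem 5, we separate a part of the parameter of moderate size and show that the rest has almost the same effect on every subset. Put $\varepsilon=m^{-1/2}$ and

$$I=\{j:\pi_j\le\varepsilon\tau\},\qquad J=\{1,\dots,p\}\setminus I .$$

Let $\Pi$ project onto the eigenvectors of the submatrix $\rho_I$ with eigenvalues above $\varepsilon\tau$. Write $\rho_1=\Pi\rho_I$ and $\rho_0=\rho_I-\rho_1$. Then

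$$|J|\le\tau/\varepsilon,\qquad{\rm tr}\,\rho_1\le\tau/\varepsilon,\qquad{\rm rank}\,\rho_1\le m,\qquad\|\rho_0\|\le\varepsilon\tau .\tag{22}$$

Also, $(\rho_0^2)_{jj}$ and $(\rho_1^2)_{jj}$ are at most $\pi_j\le\varepsilon\tau$ for $j\in I$. In particular, $\|\rho_1\circ\rho_1\|\le\varepsilon\tau$.

**Lemma 3.** *With $\varphi(v)=v-1-\log v$, both $|a_I(H)-\Pi a_I(H)|^2$ and $\sum_{j\in I}\varphi(v_j(H))$ have oscillation $O_p(\varepsilon\tau)$.*

**Proof.** By (16), we may replace $\varphi$ by $\tilde\varphi$. It then suffices to show that, for fixed $H$, each quantity is within $C\varepsilon\tau$ of a constant free of $H$, with probability at least $1-Ce^{-m}$. For the first quantity this follows from (17), because $a_I(H)-\Pi a_I(H)\sim N(0,\rho_0/h)$.

For the second, write $hv_j(H)=|G_j+Y_j|^2$. Here $G$ and $Y$ are independent, with $h-1$ independent rows distributed as $N(0,\rho_1)$ and $N(0,\rho_0)$ respectively. Put

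$$\beta_j=(\rho_1)_{jj},\qquad y_j=|G_j|^2/h,\qquad x_j=y_j-\beta_j .$$

*Control of $G$.* Write $G=\Xi O'$, where $OO'=\rho_1$ and $\Xi$ is a standard normal matrix with at most $m$ rows and columns. The convex event $\{\|\Xi\|\le C\sqrt m\}$ has probability at least $1-e^{-m}$, and on it $y_j\le C\beta_j$.

For a unit vector $u$, we have $u'y=h^{-1}{\rm tr}(\Xi\,O'{\rm diag}(u)O\,\Xi')$ and

$$\|O'{\rm diag}(u)O\|_F^2=u'(\rho_1\circ\rho_1)u\le\varepsilon\tau .$$

So $|x|$ is a $C\sqrt{\varepsilon\tau/m}$-Lipschitz function of $\Xi$ on this event. Moreover, ${\rm E}|x|^2\le C\sum_j\beta_j^2/m\le C\varepsilon\tau$ by (22). Gaussian concentration about the median of a Lipschitz extension now shows that, with probability at least $1-Ce^{-m}$,

$$y_j\le C\beta_j\ \text{ for all }j,\qquad|x|^2\le C\varepsilon\tau .\tag{23}$$

We condition on such a $G$.

*The conditional mean.* Let $V_n(y)$ be distributed as $h^{-1}|b+\sqrt{1-\beta_j}\,g|^2$, where $g\sim N_n(0,I)$ and $|b|^2=hy$. Put $k_j(y)={\rm E}\tilde\varphi(V_{h-1}(y))$. The characteristic function of the noncentral chi-square law gives

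$$k_j'(y)={\rm E}\tilde\varphi'(V_{h+1}(y)),\qquad k_j''(y)={\rm E}\tilde\varphi''(V_{h+3}(y)).$$

The variable $V_{h+1}(\beta_j)$ has mean $1+O(1/m)$ and variance $O(1/m)$, and $\tilde\varphi'(1)=0$. Hence $|k_j'(y)|\le C(|y-\beta_j|+1/m)$. The conditional mean of our sum is $\sum_jk_j(y_j)$. By (22) and (23),

$$\sum_j|k_j(y_j)-k_j(\beta_j)|\le C|x|^2+\frac Cm\sum_j\beta_j\le C\varepsilon\tau .$$

*The conditional fluctuation.* We have ${\rm E}b_j=2h^{-1}k_j'(y_j)G_j$, so

$$\sum_j|{\rm E}b_j|^2\le\frac Cm\sum_j\beta_j(x_j^2+m^{-2})\le\frac{C\varepsilon\tau}m .$$

Also, ${\rm E}\tilde\varphi'(v_j)^2\le C\,{\rm E}(v_j-1)^2\le C(x_j^2+1/m)$. By (18),

$$|{\rm E}\nabla f|^2+{\rm E}\|\nabla^2f\|_F^2\le C\Big(\frac{\varepsilon^2\tau^2}m+\frac{\tau^2}{m^2}\Big),\qquad\Lambda\le\frac{C\varepsilon\tau}m .$$

So (17) bounds the conditional fluctuation by $C\varepsilon\tau$ with probability at least $1-e^{-m}$. ∎

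**Proof of Theorem 5.** Let $\mathcal V$ be the set of parameters whose $J$-coordinates obey the bounds defining $\mathcal B$, and which have $s_I=\mathbf 1$ and $a_I=\Pi a_I$. Let $\eta^\circ\in\mathcal V$ have location zero and scales $s_J=d_J$. By Theorem 2(i),

$$|\eta^\circ-\eta^*|^2\le C\sum_{j\in I}\pi_j^2/\tau^2\le C\varepsilon\tau .\tag{24}$$

Define $\bar\eta(H)\in\mathcal V$ as follows. On $J$ it equals $\eta(H)$, with bad coordinate pairs replaced by $(0,d_j)$. On $I$ it equals $(\Pi a_I(H),\mathbf 1)$. Direct calculation gives

$${\rm E}_HL_{\eta^\circ}={\rm E}_HL_{\bar\eta(H)}+K(\bar\eta(H),\eta^\circ).\tag{25}$$

By (1), ${\rm E}_HL_{\bar\eta(H)}-F(H)$ is the sum of the two quantities in Lemma 3 and a contribution from the bad variables in $J$. That contribution is uniformly $O_p(|J|e^{-m})$ by (15). The difference therefore has oscillation $O_p(\varepsilon\tau)$.

Put $\hat\eta=\bar\eta(\widehat H)$. Since $\widehat H$ minimizes $F$, (25) yields

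$${\rm E}_{\widehat H}L_{\hat\eta}\le\Psi_m(\eta^\circ)+O_p(\varepsilon\tau).\tag{26}$$

For $\eta=\eta^\circ$ or $\eta^*$, the $h$ smallest values of $L_\eta(X_i)$ and the values below $t_\eta$ differ in $O_p(\sqrt m)$ indices. These values lie between $t_\eta$ and the $h$th order statistic, which are $O_p(\tau)$ apart by Markov's inequality. So (12) gives

$$\Psi_m(\eta)=S_m(\eta,t_\eta)+O_p(\varepsilon\tau)\qquad(\eta=\eta^\circ,\eta^*).\tag{27}$$

Now take $\psi(x)=(\sqrt{\tau/\varepsilon},\ x_J,\ x_J\circ x_J-\mathbf 1,\ \Pi x_I)$. By (22), ${\rm E}|\psi|^2\le5\tau/\varepsilon$. For $\eta\in\mathcal V$, Chebyshev's inequality gives $|t_\eta-{\rm E}L_\eta|\le C(\tau+\sqrt\tau\,|a|)$. Hence

$$(t_\eta-L_\eta)-(t_{\eta^\circ}-L_{\eta^\circ})=u'\psi,\qquad|u|^2\le C(|\eta-\eta^\circ|^2+\varepsilon\tau).$$

Apply (14) with $N=\tau/\varepsilon$, so that $N/m=\varepsilon\tau$. Together with $S_m(\hat\eta,t_{\hat\eta})\le{\rm E}_{\widehat H}L_{\hat\eta}$, (26) and (27), this gives

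$$\Psi(\hat\eta)-\Psi(\eta^\circ)\le\delta|\hat\eta-\eta^\circ|^2+O_p(\varepsilon\tau).$$

For small $\delta$, (3) and (24) imply $|\hat\eta-\eta^\circ|^2=O_p(\varepsilon\tau)$. Then (25) and (26) give

$${\rm E}_{\widehat H}L_{\eta^\circ}\le\Psi_m(\eta^\circ)+O_p(\varepsilon\tau).\tag{28}$$

By (24), the variance of $L^*-L_{\eta^\circ}$ is at most $C\|\rho_I\circ\rho_I\|\,\varepsilon\tau\le C\varepsilon^2\tau^2$. Bounding subset averages by $q^{-1}$ times the full-sample mean absolute deviation shows that ${\rm osc}\,{\rm E}_H(L^*-L_{\eta^\circ})=O_p(\varepsilon\tau)$. So (28) also holds with $\eta^*$ in place of $\eta^\circ$. The first claim follows from (27) and (13) with $\xi=\sqrt\varepsilon$.

For the second claim, the averages $h^{-1}\sum_{i\in H^*}X_{ij}$ and $h^{-1}\sum_{i\in H^*}X_{ij}^2$ have means $0$ and $d_j$. When $\log p\le m$, Bernstein's inequality bounds their deviations, uniformly in $j$, by $O_p(\sqrt{\log(2p)/m})$. A chi-square tail bound and a union bound show that, with probability tending to one,

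$$\sum_{i\in D}(|X_{ij}|+X_{ij}^2)\le C(|D|\log m+\log p)$$

for all $j$ and all $D\subset\{1,\dots,m\}$. Taking $D=\widehat H\triangle H^*$ completes the proof. ∎
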